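# Supergeo Designs Are Nearly Minimax: A Polylogarithmic Guarantee under Adversarial Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A supergeo design merges geographic units (*geos*) into larger regions, pairs these regions, and randomizes each pair independently. We bound the cost of this structure in the model of Chen et al. (2023), where effects are homogeneous, the empirical estimator is used, and an adversary perturbs each baseline response by a relative amount of at most $\eta$. For every population, some supergeo design has worst-case mean squared error within a factor $O(\log^4(1/\eta))$ of the best among **all** randomized designs. It can be found in expected time polynomial in $1/\eta$ and the number of geos, and all but one of its pairs contain $O(\log(1/\eta))$ geos. A factor $\Omega(\log(1/\eta))$ is sometimes unavoidable, whereas matched pairs can lose $\Omega(\eta^{-2})$.

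We also determine how large the pairs must be when geo sizes are i.i.d. with a power-law density of tail index $\alpha\in[1,2)$ and $\eta$ tends to zero, but not too fast. A greedy algorithm is then within a factor $4+o(1)$ of all designs, using pairs of at most $\log\log(1/\eta)/\log(1+\alpha)+O_P(1)$ geos. This size is optimal up to the additive term.

## 1 Introduction

Advertisers often measure the return on their spending by randomizing whole geographic regions. These regions differ greatly in size, and the largest may have no comparable partner. Trimming badly matched pairs (Chen and Au, 2022) changes the population under study. Chen et al. (2023) proposed instead to merge geos into *supergeos* and to randomize within supergeo pairs. They proved that the resulting matching problem is NP-hard and solved it approximately by integer programming. They also introduced an adversarial noise model to explain why many small pairs are better than one large, perfectly balanced pair.

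This leaves three questions. A supergeo design is a very special distribution on treatment assignments, so could some other distribution be much better? Can a provably good supergeo design be computed efficiently? And how large do supergeos need to be?

**Minimax designs.** The natural benchmark is the assignment distribution with the smallest worst-case error, as studied by Kallus (2018, 2021) and, in a decision-theoretic form, by Banerjee et al. (2020). Existing guarantees do not compare supergeo designs with this benchmark. The variance bound for the Gram–Schmidt walk (Harshaw et al., 2024) controls imbalance at the scale of the largest unit, which is too coarse when a few geos dominate. Krieger et al. (2019) and Cytrynbaum (2026) obtain balance rates for random covariates. Shaw (2025) gives a fast supergeo heuristic and argues that it nearly minimizes a balance objective over partitions, under community-structure assumptions. We know of no earlier approximation guarantee for supergeo designs that holds for every population.

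**Contributions.** In the model of Section 2 we prove the following.

- On every population, a supergeo design computable in expected time $\mathrm{poly}(N,1/\eta)$ is within $O(\log^4(1/\eta))$ of the minimax design (Theorem 3). The factor does not depend on the number $N$ of geos or on their sizes. One pair may be large, which cannot be avoided.
- On some populations, every supergeo design loses a factor $\Omega(\log(1/\eta))$ (Theorem 5). The worst-case price is therefore polylogarithmic. We do not determine its exponent.
- The upper bound extends to $d$ nonnegative matching variables, with a factor polynomial in $d$ and a logarithm, and with running time exponential in $d$ (Theorem 6).
- For i.i.d. power-law sizes with $\alpha\in[1,2)$ and $N^{-1/(2\alpha)}\ll\eta\ll1$, the price is at most $4+o(1)$. The required pair size is $\log\log(1/\eta)/\log(1+\alpha)+O_P(1)$ (Theorem 8).

**Structure of the paper.** Section 2 defines the risk. Section 3 gives the results for arbitrary populations, and Section 4 treats power laws. Section 5 lists open questions. The main proofs are in the appendices.

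## 2 Model

Let $\mathcal G$ be a set of $N\ge2$ geos with known baseline responses $Z_g>0$. A *design* $\nu$ is any distribution of a vector $A\in\{\pm1\}^{\mathcal G}$, where $A_g=1$ means that $g$ is treated. Geo $g$ has spend $S_g$ and response $R_g$. We use the model in Appendix C of Chen et al. (2023).

**Assumption 1** (Linear response, fixed budget, adversarial noise). *We have $R_g=\theta S_g+Z_g+\delta_g$ and $\sum_gA_gS_g=B$. The adversary chooses $\delta$ knowing $\nu$ but not $A$, subject to $|\delta_g|\le\eta Z_g$, where $\eta\in(0,1/2]$.*

The empirical estimator $\hat\theta=\langle A,R\rangle/\langle A,S\rangle$ has error $\langle A,Z+\delta\rangle/B$. Dropping the factor $B^{-2}$, we define the *risk* and the minimax risk by
$$V(\nu):=\max_{|\delta_g|\le\eta Z_g}\mathbb E\langle A,Z+\delta\rangle^2,\qquad V^*:=\min_\nu V(\nu).$$
The minimum is over all designs, including biased ones and ones that are hard to sample.

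**Supergeo design.** Partition $\mathcal G$ into nonempty sets $G_{k,+},G_{k,-}$, $k=1,\dots,K$. An independent fair coin selects the treated side of each pair. The *size* of a pair is its number of geos. With $Z_G=\sum_{g\in G}Z_g$, its *gap* is $|Z_{G_{k,+}}-Z_{G_{k,-}}|$ and its *mass* is $Z_{G_{k,+}}+Z_{G_{k,-}}$. As Chen et al. observed, the adversary can attack each pair separately, so
$$V=\sum_k(\mathrm{gap}_k+\eta\,\mathrm{mass}_k)^2.\tag{1}$$

**Arbitrary designs.** Given a design and a set $S\subseteq\mathcal G$, let
$$\kappa(S)^2:=\max_{|y_g|\le Z_g}\mathbb E\Big(\sum_{g\in S}A_gy_g\Big)^2,\qquad\kappa:=\kappa(\mathcal G).$$

**Lemma 2.** *Every design satisfies $V\ge\mathbb E\langle A,Z\rangle^2+\eta^2\kappa^2$. For disjoint sets $S_j$ we have $\sum_j\kappa(S_j)^2\le\kappa^2$. In particular, $\kappa^2\ge\sum_gZ_g^2$ and $V^*\ge\eta^2\sum_gZ_g^2$.*

*Proof.* For the first claim, average over $\delta=\pm\eta y$. For the second, multiply the maximizers for the sets $S_j$ by independent random signs and add them. For the last, take singletons. ∎

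Throughout, $c$ and $C$ are positive constants that may change from line to line. They are absolute except in Section 4 and Appendix D.

## 3 Algorithm

**Theorem 3** (Near-minimaxity). *Let $L=\log_2(1/\eta)$. Under Assumption 1, for every population $(Z_g)$ there is a supergeo design with*
$$V\le CL^4\,V^*$$
*in which all but at most one of the pairs have size at most $CL$. A randomized algorithm always finds such a design, using an expected number of arithmetic operations polynomial in $N$ and $1/\eta$.*

In particular, the algorithm is an $O(L^4)$-approximation for minimizing (1) over supergeo designs.

The exceptional pair is necessary. For $Z=(N-1,1,\dots,1)$ we have $V^*\le4\eta^2N^2$, while any design whose pairs have size at most $N/2$ has risk at least $N^2/4$. Taking $N=4$ shows that matched pairs can lose $\Omega(\eta^{-2})$.

A running time polynomial in $N$ and $L$ should not be expected either. For integer sizes and $\eta=c(\sum_gZ_g)^{-2}$, the output has risk below $1$ exactly when the sizes split into two equal sums. Deciding this is NP-hard.

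### 3.1 Compressing an assignment

The pigeonhole principle easily produces small balanced pairs covering almost all geos. The difficulty lies in the few geos left over. They may be impossible to balance, for reasons of divisibility or of size, even when the whole population can be balanced. We show that any design with small risk forces these obstructions to be cheap to repair.

Let $S$ be a set of $n$ indices carrying vectors $z_g\in\mathbb Z^d$ with $\|z_g\|_\infty\le M$, where $M\ge d$. Fix an integer $\ell$ with
$$2^\ell>(2nM+1)^d.\tag{2}$$
Write $z(x)=\sum_gx_gz_g$. A *signed set* is a vector $x\in\{0,\pm1\}^S$, and its size is the size of its support. A *relation* is a nonzero signed set with $z(x)=0$.

A *plan* consists of a signed set $x$, called its *residual*, and a partition of the other indices into supports of relations of size at most $2\ell$. Its *value* is $z(x)$ and its *cost* is the size of $x$.

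**Proposition 4** (Compression). *In expected time $2^{O(\ell)}$ one can compute, for every $v\in\{z(a):a\in\{\pm1\}^S\}$, a plan of value $v$ whose cost $\rho(v)$ has the following property. For every random vector $A\in\{\pm1\}^S$,*
$$\mathbb E\,\rho(z(A))\le C\big(\min\{n,\ell^4\}+\ell^{3/2}k\big),\qquad k^2:=\max_{\|f\|_\infty\le1}\mathbb E\langle A,f\rangle^2.$$

One table of plans thus serves all designs at once, and the algorithm never needs to know the minimax design. It builds a table for each dyadic class of geo sizes and selects one plan per class by dynamic programming. The relations become the small pairs, and the residuals together become the exceptional pair. Appendices A and B give the details.

### 3.2 Lower bound

**Theorem 5.** *For every $\eta\in(0,1/2]$ there is a population on which every supergeo design has $V\ge c\log(1/\eta)\,V^*$.*

The proof is in Appendix C.

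### 3.3 Several matching variables

Suppose geo $g$ has a vector $X_g\in\mathbb R_{\ge0}^d$, such as a series of past sales, and a noise bound $w_g\ge0$. Choose units so that $\max_gw_g=1$. In this subsection the risk is
$$V(\nu):=\max_{\|\beta\|_2\le1,\ |\delta_g|\le w_g}\mathbb E\Big(\sum_gA_g(\langle\beta,X_g\rangle+\delta_g)\Big)^2,$$
and $V^*$ is again its minimum over all designs.

**Theorem 6.** *Let $\Gamma=2dN\max\{1,\max_g\|X_g\|_2\}$. A supergeo design with $V\le C(d\log\Gamma)^4V^*$ can be found in expected time $\Gamma^{O(d)}$. All but at most one of its pairs have size $O(d\log\Gamma)$.*

## 4 Choosing supergeo sizes

The motivating case for supergeos is a population with a few very large geos. A power law is a standard model for this, and it admits a sharp answer.

**Assumption 7** (Power-law sizes). *The $Z_g$ are i.i.d. with a fixed density $f$ on $[1,\infty)$ satisfying $c_1x^{-\alpha-1}\le f(x)\le c_2x^{-\alpha-1}$, where $c_1,c_2>0$ and $\alpha\in[1,2)$. As $N\to\infty$, we have $\eta\to0$ and $\eta^2N^{1/\alpha}\to\infty$.*

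**The sweep.** Rank the geos from largest to smallest, and set $I=\min\{N,\lceil\eta^{-6}\rceil\}$. Each pair will have one *head* on one side and its *partners* on the other. Its *deficit* is the size of the head minus the total size of the partners. For $i=1,\dots,N$:

1. If $i$ is even, $i\le I$, and some pair has deficit at least the size of geo $i$, add $i$ as a partner to the oldest such pair. We say that this pair is *served* at step $i$.
2. Otherwise, if a geo is waiting, make it the head of a new pair with partner $i$. If none is waiting, let $i$ wait.

A geo still waiting at the end joins the first pair. With priority queues this takes $O(N\log N)$ operations. It does not use $\alpha$.

**Theorem 8** (Optimal size). *Under Assumptions 1 and 7, let*
$$u^*=\frac{\log\log(1/\eta)}{\log(1+\alpha)}.$$
*For every $\varepsilon>0$ there is $C=C(\varepsilon,f)$ such that, for all large $N$, the following hold with probability at least $1-\varepsilon$.*

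*(a) The sweep has $V\le(4+\varepsilon)V^*$, and all its pairs have size at most $u^*+C$.*

*(b) Every supergeo design whose pairs all have size at most $u^*-C$ has $V\ge V^*/\eta$.*

Within a window of constant width in the allowed size, the ratio to the minimax risk therefore falls from at least $1/\eta$ to at most $4+\varepsilon$. The reason is that the best gap for the largest geo shrinks doubly exponentially in its number of partners, much like the error in a greedy Egyptian fraction expansion.

This agrees qualitatively with the finding of Chen et al. that sizes three to five work well. The theorem is asymptotic, however, and does not prescribe a size for a given dataset. The proof is in Appendix D.

## 5 Future work

- The exponent of the worst-case price lies between $1$ and $4$. Its value is open.
- The algorithm of Theorem 3 has large constants and has not been tested on data.
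- Our benchmark fixes the estimator and assumes homogeneous effects. A comparison with jointly optimized designs and estimators under heterogeneous effects is open.

## A Proof of the compression proposition

By (2), any $\ell$ indices have two distinct subsets with the same sum. Hence
$$\text{any }\ell\text{ indices contain the support of a relation.}\tag{3}$$

The proof has three steps. We first pass to a core in which every element has many disjoint substitutes. We then write the signed sum over the core as a short integer combination. Finally, we turn this combination into a plan.

### A.1 A robust core

Say that $P\subseteq S$ *expresses* $g$ if $z_g=z(x)$ for some signed set $x$ supported in $P$ and of size less than $\ell$. We call $x$ an *expression* for $g$. Dynamic programming finds one, if it exists, in time $2^{O(\ell)}$.

The counting argument below adapts the sampling lemma of Karger et al. (1995).

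**Lemma 9.** *For every integer $\tau\ge24\ell^3$ there are a set $W\subseteq S$ with $|S\setminus W|\le2\ell\tau$ and a partition of $W$ into $\tau$ possibly empty parts, such that every $g\in W$ is expressed by at least $\tau/4$ parts. They can be found in expected time $\tau2^{O(\ell)}$.*

*Proof.* Start with $W=S$. Place the elements of $W$ independently and uniformly into $\tau$ parts. If every $g\in W$ is expressed by at least $\tau/4$ parts, stop. Otherwise delete one element that is not, and repeat with fresh randomness.

Let $p(g,W)$ be the probability that a given part expresses $g$. Increasing functions of the contents of distinct parts are negatively associated, and sums of negatively associated indicators obey Hoeffding's inequality (Dubhashi and Ranjan, 1998). So if $p(g,W)\ge1/2$, the probability that fewer than $\tau/4$ parts express $g$ is at most $e^{-\tau/8}$. Since $2^\ell>2n$, we have $n^2e^{-\tau/8}\le1/2$. Thus, with probability at least $1/2$, every deleted element had $p(g,W)<1/2$ when it was deleted.

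Fix such a run, with deleted elements $g_1,\dots,g_m$ in order. Let $T$ contain each of them independently with probability $1/\tau$. Mark $g_i$ if $g_i\in T$ and $T\cap\{g_{i+1},\dots,g_m\}$ does not express $g_i$. The later elements were all present when $g_i$ was deleted, so $g_i$ is marked with probability at least $1/(2\tau)$.

On the other hand, fewer than $\ell$ elements are marked. Otherwise (3) gives a relation of size at most $\ell$ among them, and its earliest element is expressed by the later ones. Taking expectations gives $m\le2\ell\tau$.

The algorithm restarts whenever it deletes more than $2\ell\tau$ elements. The expected number of runs is at most two. ∎

### A.2 Short integer combinations

Fix a core $W$ from Lemma 9. Greedily choose an inclusion-maximal set $\{b_1,\dots,b_r\}\subseteq W$ that supports no relation. This is a maximal *dissociated* set in the sense of additive combinatorics (Tao and Vu, 2006).

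By (3), $r<\ell$. By maximality, each $g\in W$ has a vector $c_g\in\{0,\pm1\}^r$ with $z_g=\sum_ic_{g,i}z_{b_i}$. We take $c_{b_i}$ to be the $i$th unit vector. For $x\in\mathbb R^W$ put $c(x)=\sum_gx_gc_g$, so that
$$z(x)=\sum_ic(x)_i\,z_{b_i}.\tag{4}$$
Define a norm on $\mathbb R^r$ by $\|a\|_c=\min\{\|x\|_1:c(x)=a\}$.

**Lemma 10.** *(i) Every $a\in\mathbb Z^r$ equals $c(y)$ for some $y\in\mathbb Z^W$ with $\|y\|_1\le\|a\|_c+\ell^2$.*

*(ii) For $A$ and $k$ as in Proposition 4, the restriction $A_W$ satisfies $\mathbb E\|c(A_W)\|_c^2\le\ell k^2$.*

*Proof.* (i) The linear program defining $\|a\|_c$ has an optimal solution with at most $r$ nonzero entries. Round it toward zero. The resulting error in $a$ is an integer vector with entries of absolute value at most $r$. Correct it using $b_1,\dots,b_r$, at an additional cost of at most $r^2$.

(ii) Let $a=c(A_W)$ and $\Sigma=\mathbb E\,aa^\top$. By duality, $\|a\|_c$ is the maximum of $\langle\lambda,a\rangle$ over vectors $\lambda$ with $|\langle\lambda,c_g\rangle|\le1$ for all $g\in W$. Every such $\lambda$ satisfies
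$$\lambda^\top\Sigma\lambda=\mathbb E\Big(\sum_{g\in W}A_g\langle\lambda,c_g\rangle\Big)^2\le k^2.$$
Almost surely $a$ lies in the range of $\Sigma$. Cauchy–Schwarz then gives $\|a\|_c^2\le k^2a^\top\Sigma^+a$, where $\Sigma^+$ is the pseudoinverse. Finally, $\mathbb E\,a^\top\Sigma^+a=\operatorname{rank}\Sigma\le\ell$. ∎

### A.3 From a combination to a plan

We reserve small switches to handle the leftover indices. This follows the absorption idea of Rödl et al. (2006), which Müyesser and Pokrovskiy (2022) applied to zero-sum partitions of random-like sets. Here the set is arbitrary, and a parity argument shows that the switches suffice.

**Lemma 11.** *Suppose that $y\in\mathbb Z^W$ satisfies*
$$\|y\|_1\le\tau/8+\ell^2,\qquad c(y)\equiv c(\mathbf 1_W)\pmod 2.\tag{5}$$
*Then one can construct a plan on $W$ with value $z(y)$ and cost at most $\ell\tau$.*

*Proof.* Request $|y_g|$ expressions for each $g\in W$, and $2\ell^2$ further expressions for each $b_i$. There are at most $\tau/8+3\ell^3\le\tau/4$ requests. By Lemma 9 we can meet them greedily from distinct parts, so the expressions have disjoint supports.

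Multiply the expressions of the first kind by the signs of $y$ and add them. This gives a signed set $x^0$ with $z(x^0)=z(y)$.

Group the further expressions for $b_i$ into $\ell^2$ couples $(p,p')$, called *switches*. Since $z_{b_i}\ne0$, the vector $p-p'$ is nonzero, so it is a relation of size less than $2\ell$. The signed sets $\pm(p+p')$ have the same support and have values $\pm2z_{b_i}$.

From the unused indices of $W$, repeatedly remove relations of size at most $\ell$, using (3). Stop when the remaining set $U$ has fewer than $\ell$ elements.

Call $q\in\mathbb Z^W$ *short* if $z(q)=0$ and $\|q\|_1\le2\ell$. The removed relations and the vectors $p-p'$ are short. Also, $x^0-y$ is a sum of short vectors, one for each request of the first kind. Modulo $2$, a signed set equals the indicator of its support. Therefore
$$\mathbf 1_W\equiv y+\mathbf 1_U+(\text{a sum of short vectors})\pmod2.$$

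By (5), $c(\mathbf 1_U)$ lies in the span over $\mathbb F_2$ of the images of these short vectors under $c$. Gaussian elimination selects $s\le r$ of them such that
$$c(\mathbf 1_U+q_1+\dots+q_s)=2h,\qquad h\in\mathbb Z^r.$$
We have $\|h\|_\infty\le(\ell+2\ell r)/2\le\ell^2$. By (4), $z(\mathbf 1_U)=2\sum_ih_iz_{b_i}$.

For each $i$, set $|h_i|$ switches to the value $-2\operatorname{sgn}(h_i)z_{b_i}$, and leave the others as relations. Take as residual the sum of $x^0$, $\mathbf 1_U$ and the switches just set. Its value is $z(y)$, and its size is at most $\ell\tau/4+\ell\le\ell\tau$. ∎

### A.4 Completing the proof

*Proof of Proposition 4.* Let $\tau_j=24\ell^32^j$ for $j=0,1,\dots$, stopping at the first $j$ with $\tau_j\ge8n$. For each $j$, construct a core $W_j$ and its map $c$. These choices do not involve $A$.

Call $v$ *$j$-feasible* if $v=z(s)+z(y)$, where $s\in\{\pm1\}^{S\setminus W_j}$ and $y$ satisfies (5) for $W_j$ and $\tau_j$. Adding $s$ to the residual from Lemma 11 gives a plan on $S$ of value $v$ and cost at most $3\ell\tau_j$.

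Dynamic programming over partial sums and parity vectors lists all $j$-feasible values, with witnesses. It has at most $(C(n+\ell^3)M)^d\,2^r=2^{O(\ell)}$ states per step, by (2) and $M\ge d$. For each $v$, use the least feasible $j$, and let $\tau(v)$ be the corresponding $\tau_j$.

If $\|c(A_{W_j})\|_c\le\tau_j/8$, then $z(A)$ is $j$-feasible. Indeed, Lemma 10(i) gives a sufficiently short $y$ with $c(y)=c(A_{W_j})\equiv c(\mathbf 1_{W_j})$, and (4) gives $z(y)=z(A_{W_j})$.

This condition always holds for the last $j$, because the norm is at most $n$. For any $j$, it fails with probability at most $64\ell k^2/\tau_j^2$, by Lemma 10(ii). Hence
$$\mathbb E\,\tau(z(A))\le\tau_0+\sum_j2\tau_j\min\{1,64\ell k^2/\tau_j^2\}\le24\ell^3+C\sqrt\ell\,k.$$
The proposition follows since $\rho(v)\le\min\{n,3\ell\tau(v)\}$. ∎

## B Proofs of near-minimaxity

*Proof of Theorem 3.* Scale so that $\sum_gZ_g^2=1$. By Lemma 2, $V^*\ge\eta^2$, and every design has $\kappa\ge1$.

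**Construction.** Call a geo *small* if $Z_g\le\eta$, and *large* otherwise. There are at most $\eta^{-2}$ large geos. For each of them set $z_g=\lfloor Z_g/\eta^3\rfloor\ge1$. The total rounding error $\sum|Z_g-\eta^3z_g|$ is at most $\eta$.

Divide the large geos into at most $L+1$ classes
$$S_j=\{g\text{ large}:2^{-j-1}<Z_g\le2^{-j}\},\qquad |S_j|\le4^{j+1}.$$
Apply Proposition 4 to each nonempty class, with $d=1$ and a common $\ell=O(L)$. Let $\rho_j$ be the resulting cost functions.

Let $t_m$ be the total size of the $m$ largest small geos, with $t_0=0$. Choose table values $v_j$, an index $m$ and a sign $\sigma$ to minimize
$$\Phi=\Big|\eta^3\sum_jv_j+\sigma t_m\Big|+\eta\Big(\sum_j2^{-j}\rho_j(v_j)+t_m\Big).$$
The partial sums of the $v_j$ are integers of absolute value at most $\eta^{-5}$. Dynamic programming therefore solves this problem in time $\mathrm{poly}(N,1/\eta)$.

Each relation in the chosen plans becomes an *ordinary* pair. Both of its sides are nonempty because all $z_g$ are positive. The residuals, together with the $m$ largest small geos on side $\sigma$, form the *exceptional* pair. The other small geos are matched consecutively in sorted order into ordinary pairs. If one is left over, it joins the exceptional pair.

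**Ordinary pairs.** Their gaps sum to at most $2\eta$: rounding contributes at most $\eta$, and the gaps between small geos telescope to at most $\eta$. By Cauchy–Schwarz, their squared masses sum to at most $2\ell$. They contribute $O(L\eta^2)=O(LV^*)$ to (1).

**The exceptional pair.** It has $\mathrm{gap}+\eta\,\mathrm{mass}\le\min\Phi+3\eta$.

To bound $\min\Phi$, draw $A$ from a minimax design. Set $v_j=z(A_{S_j})$ and $T=\sum_{g\text{ small}}A_gZ_g$. Let $\sigma$ be the sign of $T$, and let $m$ be maximal with $t_m\le|T|$. Then $|T-\sigma t_m|\le\eta$, so
$$\min\Phi\le\mathbb E|\langle A,Z\rangle|+2\eta+\eta\Big(\sum_j2^{-j}\,\mathbb E\rho_j(v_j)+\mathbb E|T|\Big).$$

We have $\mathbb E|T|\le\kappa$. The parameter $k$ of Proposition 4 for class $j$ is at most $2^{j+1}\kappa(S_j)$. By Lemma 2 and Cauchy–Schwarz,
$$\begin{aligned}\sum_j2^{-j}\,\mathbb E\rho_j(v_j)&\le C\sum_j2^{-j}\min\{4^{j+1},\ell^4\}+C\ell^{3/2}\sum_j\kappa(S_j)\\&\le C\ell^2+C\ell^{3/2}\sqrt{L+1}\,\kappa\le CL^2\kappa.\end{aligned}\tag{6}$$
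Lemma 2 also bounds both $\mathbb E|\langle A,Z\rangle|$ and $\eta\kappa$ by $\sqrt{V^*}$. Thus $\min\Phi\le CL^2\sqrt{V^*}$, and the sum (1) is at most $CL^4V^*$.

**Empty sides.** If the exceptional pair is empty, discard it. If exactly one side is empty, merge it with an ordinary pair, which at most doubles (1). If no ordinary pair exists, move one geo to the empty side, which cannot increase the gap. ∎

*Proof of Theorem 6.* Define $\kappa(S)$ using $w_g$ in place of $Z_g$, and put $\omega^2=\sum_gw_g^2$. Averaging over coordinate vectors $\beta$ and arguing as in Lemma 2 gives
$$V(\nu)\ge\frac1d\,\mathbb E\Big\|\sum_gA_gX_g\Big\|_2^2+\kappa^2,\qquad\kappa\ge\omega\ge1.$$
Let the gap of a pair be the Euclidean norm of its signed sum of the $X_g$, and let its weight be its sum of the $w_g$. A supergeo design has risk at most $\sum_k(\mathrm{gap}_k+\mathrm{weight}_k)^2$.

Set $z_g=\lfloor dNX_g\rfloor+1$ coordinatewise. These vectors have positive entries at most $\Gamma$, and $\sum_g\|X_g-z_g/(dN)\|_2\le1$. Divide the geos with $w_g>1/N$ into classes $S_j$ according to $2^{-j-1}<w_g\le2^{-j}$. The other geos form one extra class, of total weight at most $1$.

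Apply Proposition 4 to every class, with the least $\ell$ such that $2^\ell>(2N\Gamma+1)^d$. Then $\ell=O(d\log\Gamma)$, and there are $O(\ell)$ classes. Choose plans to minimize
$$\frac1{dN}\Big\|\sum_jv_j\Big\|_2+\sum_j2^{-j}\rho_j(v_j),$$
where the extra class appears only in the first sum. This takes time $\Gamma^{O(d)}$.

Since $|S_j|\le4^{j+1}\omega^2$, the calculation (6) bounds the minimum by $\sqrt{dV^*}+1+C\ell^2\kappa\le C\ell^2\sqrt{V^*}$, where $\kappa$ refers to a minimax design. The gap plus the weight of the exceptional pair exceeds this minimum by at most $2$. The ordinary pairs contribute at most $2+4\ell\omega^2$.

Empty sides are handled as before. Because the $X_g$ are nonnegative, moving a geo to an empty side cannot increase the gap. ∎

## C Proof of the lower bound

We use a second moment calculation of the kind developed for random number partitioning by Karmarkar et al. (1986).

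*Proof of Theorem 5.* Since $V\ge V^*$ always holds, we may assume that $\eta$ is small. Let $N=\lfloor2\log_2(1/\eta)\rfloor$ and $\sigma=2^{-N/2}$, so that $\eta\le\sigma\le\sqrt2\eta$. Draw a standard Gaussian vector $\xi\in\mathbb R^N$ and set $Z_g=|\xi_g|$.

**A good unrestricted design.** For $a\in\{\pm1\}^N$ define
$$h(a)=\sqrt{1+N/\sigma^2}\,\exp\big(-\langle a,\xi\rangle^2/(2\sigma^2)\big).$$
Put $t=\langle a,a'\rangle/N$ and $\gamma=N/(N+\sigma^2)$. Gaussian integration gives
$$\mathbb Eh(a)=1,\qquad\mathbb E\big[h(a)\langle a,\xi\rangle^2\big]\le\sigma^2,\qquad\mathbb E[h(a)h(a')]=\Psi(t):=(1-\gamma^2t^2)^{-1/2}.$$

Let $a,a'$ be independent and uniform. Then $\mathbb Et^2=1/N$ and $\mathbb Et^4\le3/N^2$. There are three ranges:

- If $|t|\le1/2$, then $0\le\Psi-1\le t^2$.
- If $1/2<|t|<1$, then $\Psi\le\sqrt N$. This range has probability at most $2e^{-N/8}$.
- If $|t|=1$, then $\Psi=O(\sqrt N2^{N/2})$. This has probability $2^{1-N}$.

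It follows that $\mathbb E\Psi=1+O(1/N)$. So $H=\operatorname{avg}_ah(a)$ tends to $1$ in probability. Moreover, $F=\sum_{g\ne g'}(\operatorname{avg}_ah(a)a_ga_{g'})^2$ satisfies
$$\mathbb EF=\mathbb E[(N^2t^2-N)\Psi]\le\mathbb E[N^2t^2(\Psi-1)]\le3+o(1).$$

By Markov's inequality, for large $N$ the following hold together with probability at least $1/2$:
$$H\ge\tfrac12,\qquad F\le16,\qquad\operatorname{avg}_ah(a)\langle a,\xi\rangle^2\le4\sigma^2,\qquad\|\xi\|_2^2\le2N.$$

On this event, sample $a$ with probability proportional to $h(a)$, and set $A_g=a_g\operatorname{sgn}\xi_g$. Then $\mathbb E\langle A,Z\rangle^2\le8\sigma^2$. The off-diagonal part of $\mathbb EAA^\top$ has Frobenius norm at most $8$, so the largest eigenvalue of $\mathbb EAA^\top$ is at most $9$. Therefore
$$V^*\le16\sigma^2+36\eta^2N\le C\eta^2N.$$

**No good supergeo design.** There are at most $(40e)^{N/20}\le2^{0.34N}$ nonzero signed sets $x$ of size at most $N/20$. Each satisfies $|\langle x,\xi\rangle|\le N\sigma$ with probability at most $N\sigma$. So, with probability tending to one, every possible pair of size at most $N/20$ has gap at least $N\eta$.

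Also with probability tending to one, at most $N/40$ geos have $Z_g<1/50$. Every pair of size greater than $N/20$ then has mass at least $N/2000$.

By (1), every supergeo design has $V\ge c\eta^2N^2$. All these events hold together with positive probability, and then $V\ge cNV^*$. ∎

## D Proof of the optimal size

Let $x_1>\dots>x_N$ be the geo sizes in decreasing order, divided by $N^{1/\alpha}$. This scaling changes neither the sweep nor any ratio of risks.

### D.1 Regularity

**Lemma 12.** *For every $\varepsilon>0$ there is $Q\ge e^2$, independent of $N$, such that the following hold with probability at least $1-\varepsilon$:*
$$Q^{-1}i^{-1/\alpha}\le x_i\le Qi^{-1/\alpha}\qquad(i\le N),\tag{7}$$
$$x_i-x_{i+1}\le Qi^{-1-1/\alpha}\log(2i)\qquad(i<N),\tag{8}$$
*and, for all $F\subseteq\{2,\dots,N\}$ and all signs,*
$$\Big|x_1+\sum_{i\in F}\pm x_i\Big|\ge\frac1Q\prod_{i\in F}\frac1{i\log^2(2i)}.\tag{9}$$

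*Proof.* Let $E_1,E_2,\dots$ be independent standard exponential variables, with partial sums $P_i$. The values of the survival function at the ordered sizes are jointly distributed as $P_i/P_{N+1}$. Almost surely, $P_i/i$ is bounded above and away from zero, and $E_{i+1}/\log(2i)$ is bounded.

The survival function is comparable to $x^{-\alpha}$, which gives (7). The lower bound on $f$ gives
$$E_{i+1}/P_{N+1}\ge c_1(x_i-x_{i+1})x_i^{-\alpha-1}/N,$$
and (8) follows.

Given $x_2,\dots,x_N$, the density of $x_1$ is at most $C/x_2$. By a union bound, the conditional probability that (9) fails is at most
$$\frac{2C}{Qx_2}\prod_{i\ge2}\Big(1+\frac2{i\log^2(2i)}\Big).$$
The product converges and $1/x_2$ is bounded in probability. A large $Q$ therefore suffices. ∎

From now on we assume (7)–(9) and take $N$ large. Constants may depend on $Q$ and $\alpha$. Since $\alpha<2$, we have $c\le\sum_ix_i^2\le C$. Assumption 7 gives $I\to\infty$ and $I^{-1/\alpha}=o(\eta^2)$.

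### D.2 Analysis of the sweep

*Proof of Theorem 8(a).* Label each pair by the rank $k$ of its head. Odd ranks always go to rule 2, so the first partner has rank $k+1$ or $k+2$. The initial deficits are lengths of disjoint intervals in $[0,x_1]$, so they sum to at most $Q$.

By (8), the initial deficit of pair $k$ is at most $Ck^{-1-1/\alpha}\log(2k)$. Comparing this with (7) shows that
$$\text{if pair }k\text{ is served at step }i,\text{ then }k\le Ci^{2/3}.\tag{10}$$

**Idle steps are frequent.** Call an even step $i\le I$ *idle* if no pair is served. Fix a large constant $i_0$.

From an idle step $i'\ge i_0$ onward, every deficit is at most $x_{i'}$. For existing pairs this follows from the definition. Later pairs have heads of rank at least $i'-2$, so it follows from the bound on initial deficits.

The total size of all geos used in rule 1 is at most $Q$. Since $\alpha\ge1$, the series $\sum i^{-1/\alpha}$ diverges. By (7), there is thus an idle step between $i_0$ and some constant $i_1$.

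Suppose that $i'\ge i_0$ is idle. By (10), at most $C(i')^{2/3}$ pairs are served during $(i',2i']$. By (7) and the bound on deficits, each is served at most $C$ times. So the next idle step comes within $C(i')^{2/3}<i'$ steps, unless step $I$ is passed first. Consequently,
$$\text{every }i\in[i_1,I]\text{ has an idle step }i'\in[i_0,i]\text{ with }i-i'\le Ci^{2/3}.\tag{11}$$
We enlarge $i_1$ as needed below.

**Risk.** By (11) with $i=I$, the final deficits are at most $CI^{-1/\alpha}$. Their sum is at most $Q$, so their squares sum to $o(\eta^2)$. Each mass is at most twice the size of the head.

A geo still waiting at the end has rank at least $N-1$. Adding it changes $\sqrt V$ by $O(N^{-1/\alpha})=o(\eta)$. By (1), the triangle inequality and Lemma 2,
$$\sqrt V\le o(\eta)+2\eta\Big(\sum_ix_i^2\Big)^{1/2}\le(2+o(1))\sqrt{V^*}.\tag{12}$$

**Size.** Suppose that a pair is served at step $i\ge i_1$. By (8) and (11), its new deficit is at most
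$$x_{i'}-x_i\le Ci^{-1/3-1/\alpha}\log i.$$
By (7), its next service, if any, is at a step at least $i^{5/4}$. In particular, for $i\ge2i_1$ no pair is served twice in $[i/2,i]$.

Now suppose that pair $k$ is served at step $i\ge2i_1$. By (10), the $k$ even steps $i-2,\dots,i-2k$ lie in $[i/2,i]$ and come after the pair was created. Pair $k$ is served at none of them. There are fewer than $k$ older pairs, and each is served at no more than one of them.

So at one of these steps neither pair $k$ nor an older pair is served. By rule 1, the deficit of pair $k$ was then less than $x_{i-2k}$. After step $i$, it is at most
$$x_{i-2k}-x_i\le Cki^{-1-1/\alpha}\log i.$$
The next service is therefore at a step at least $ci^{1+\alpha}/(k\log i)^\alpha$.

Let $t_0<t_1<\cdots$ be the logarithms of the steps from $2i_1$ onward at which pair $k$ is served. We have $t_j\ge(5/4)^jt_0$ and $\log k\le t_0$. Hence
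$$t_{j+1}\ge(1+\alpha)t_j-\alpha t_0-\alpha\log t_j-C\ge(1+\alpha)t_j\big(1-C(4/5)^{j/2}\big).$$
Beyond a constant index, the factors $1-C(4/5)^{j/2}$ have a positive infinite product. Thus $t_j\ge c(1+\alpha)^j$.

Since $t_j\le\log I\le7\log(1/\eta)$, there are at most $u^*+C$ such services. The pair contains only $O(1)$ other geos. ∎

### D.3 Smaller pairs do not suffice

*Proof of Theorem 8(b).* Take any supergeo design. Let the pair containing the largest geo have gap $\Delta$, and let its other members have ranks $i_1<\dots<i_m$. These members may lie on either side. We show that
$$\Delta\ge\exp\big(-C(1+\alpha)^m\big).\tag{13}$$

For $0\le j\le m$ put
$$T_j=\log Q+\sum_{l\le j}\log\big(i_l\log^2(2i_l)\big)\ge2.$$
Applying (9) to $F=\{i_1,\dots,i_j\}$ gives
$$e^{-T_j}\le\Delta+\sum_{l>j}x_{i_l}.$$

Suppose that $e^{-T_j}\ge2\Delta$. Since $\sum_{p\ge1}(4p^2)^{-1}<1/2$, some $p\in\{1,\dots,m-j\}$ satisfies $x_{i_{j+p}}\ge e^{-T_j}/(4p^2)$. By (7), every $l\le j+p$ then has $\log i_l\le\alpha(T_j+\log(4Qp^2))$. It follows that
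$$T_{j+p}\le(1+p\alpha)T_j+Cp\log(pT_j)\le(1+\alpha)^p(T_j+C\log T_j).$$

Set $y_j=1+T_j/(1+\alpha)^j$. Since $\log T_j\le C(j+1)y_j$, we obtain
$$y_{j+p}\le y_j\big(1+C(j+1)(1+\alpha)^{-j}\big).$$

Start at $j=0$, and replace $j$ by $j+p$ for as long as $e^{-T_j}\ge2\Delta$. The product of the displayed factors over all $j\ge0$ converges, so $y_j\le C$ throughout. The process ends at some $j\le m$ with $2\Delta>e^{-T_j}$. This proves (13).

Finally, the first inequality in (12) gives $V^*\le C\eta^2$. If $m\le u^*-C'$ for a large enough constant $C'$, then (13) gives $\Delta\ge\eta^{1/4}$. For large $N$ the design therefore has
$$V\ge\Delta^2\ge\eta^{1/2}\ge V^*/\eta.\qquad∎$$
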